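# Identifying and Extracting Multi-Head Softmax Attention by Ordering the Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lei, Wei, Liu, Hu and Wang proved that the input-output function of a multi-head softmax attention model determines its canonical heads. They also gave an algorithm that extracts these heads from $d+2H(1+d+d^2)$ value queries. We give simpler, self-contained proofs of both results by using the order of the heads' scores. For identifiability, we construct inputs on which only the highest-scoring head keeps attending to a marked token, and the theorem follows from one limit. For extraction, we replace head matching by sorting. The resulting algorithm has one stage, treats equal value vectors like any others, and uses $d+2Hd^2$ queries.

**Keywords:** Multi-head attention · Softmax · Identifiability · Model extraction.

## 1 Introduction

Cryptanalytic extraction, introduced by Carlini, Jagielski and Mironov [2], asks for the parameters of a neural network given black-box access to its outputs. For each architecture, one must determine which parameters the outputs fix and then find queries that reveal them. Bhattamishra et al. [1] did both for a single softmax attention head. They also observed that different lists of several heads can compute the same function.

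One line of work describes this ambiguity. Tran et al. [7] proved that heads with distinct attention matrices are independent when the whole output matrix is observed. Henry [4] described the generic fibers of the parametrization. Ông and Bökman [6] characterized equivariant attention layers on three or more tokens in terms of merged heads.

A second line concerns scalar outputs at the last token. Wang et al. [9] and Kim and Kim [5] showed that no ambiguity remains, apart from order, once heads with equal matrices are merged and heads with zero value are deleted. Kim and Kim obtain this from inputs of length three. Both papers also extract the heads by repeating a token, interpolating a rational function of the number of copies, and matching its poles across probes.

In this work we reprove the main theorem of [9], canonical functional identifiability (Theorem 1 there and here), with the same hypotheses and conclusion. We then simplify the multi-head extraction algorithm of [9] by the same principle. Its separate attack on single-head blocks with biased feedforward networks, and its experiments, are outside our scope.

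### 1.1 Our contributions

**Identifiability from one limit.** We repeat one token $s$ times and displace another by a multiple of $\log s$. One head gives the displaced token weight exactly $1/2$, while the weights of all other heads tend to zero. This replaces the partial-fraction argument of [9] and its preliminary cancellation of the constant term. The complete proof consists of Definition 3, Lemma 1 and the two paragraphs following Theorem 1.

**Extraction by sorting.** On a small grid of probes, the $g$-th largest score belongs to the same head throughout. The probability that this fails has a bound independent of the target's parameters. We therefore need no search for the number of heads, no separate stage for value vectors, no fingerprints, and no second procedure for equal value vectors. Table 1 compares the algorithms.

**Table 1.** Exact extraction with token dimension $d$ and at most $H$ heads. All methods use sequences of length at most $2H+1$. The adversary chooses the step $\delta>0$.

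| Reference | Head matching | Queries | Guarantee |
|---|---|---|---|
| Wang et al. [9] | perturbed anchor, then value fingerprints | $d+2H(1+d+d^2)$ | good anchor and small $\delta$; separate procedure for equal value vectors |
| Kim and Kim [5] | additive relations from extra probes | $4Hd^2-2H+1$ | probability 1 |
| Theorem 2 | sorting | $d+2Hd^2$ | generic anchor and small $\delta$; probability $\ge 1-H^2d^2\delta$ |
| Proposition 1 | sorting, one check, rare exhaustive search | $d+2H(1+d^2)$ | probability 1, expected polynomial time |

**Ideas taken from earlier work.** The canonical representative, the duplicate-token probe and its rational form come from [9,5]. To our recollection, repeated tokens and partial fractions already appear in the proof in [7]. It is well known that a score must be of order $\log s$ to compete with $s$ other tokens [8,3], and isolating a dominant term is the textbook proof that real exponentials are independent. Lemma 2 is classical rational interpolation, arranged as in the Welch–Berlekamp decoder [10]. Following poles over a perturbed grid is suggested in [9, Section 4.6] for equal value vectors. Our additions are the use of the logarithmic threshold to isolate one head, and matching by rank with a target-independent bound.

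We have not examined the appendix proofs of the fixed-length results in [5,6], so our step-by-step comparison for identifiability is with [9]. No cited result is used in our proofs.

## 2 Preliminaries

### 2.1 Basic Definitions and Notions

**Definition 1 (Multi-head Attention).** A *head* is a pair $(W,v)\in\mathbb R^{d\times d}\times\mathbb R^d$. A *model* is a finite list $\theta=\{(W_h,v_h)\}_h$ of heads. On a sequence $X=[x_1,\dots,x_N]$ of $N\ge1$ tokens in $\mathbb R^d$, it outputs

$$
f_\theta(X)=\sum_h\frac{\sum_{i=1}^N e^{x_i^\top W_hx_N}\,x_i^\top v_h}{\sum_{i=1}^N e^{x_i^\top W_hx_N}}. \tag{1}
$$

In particular, $f_\theta([z])=\sum_h z^\top v_h$. The empty model outputs zero.

**Definition 2 (Canonical Representative).** A model is *canonical* if its matrices are pairwise distinct and its value vectors are nonzero. The *canonical representative* of a model is obtained by merging heads with the same matrix, adding their value vectors, and then deleting heads with value zero.

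These operations preserve the function, since each summand of (1) is linear in $v_h$.

**Definition 3 (Generic Pair).** Fix a canonical model $\{(W_g,v_g)\}_g$. For $a,z\in\mathbb R^d$, put

$$
\lambda_g=a^\top W_gz,\qquad \mu_g=a^\top v_g .
$$

We call $\lambda_g$ the *score* and $(\lambda_g,\mu_g)$ the *atom* of head $g$ at $(a,z)$. The pair $(a,z)$ is *generic* if the $\lambda_g$ are pairwise distinct and every $\mu_g$ is nonzero.

Almost every pair is generic, because the exceptions are the zeros of the nonzero polynomial $\prod_g a^\top v_g\prod_{g<h}a^\top(W_g-W_h)z$.

### 2.2 Adversarial Goals and Assumptions

These conventions are used only for extraction. The adversary must output the canonical representative of an unknown model $\theta^\star$, in the setting of [9,5].

- **Knowledge.** It knows $d$ and an upper bound $H\ge1$ on the number of heads.
- **Access.** It may submit any sequence $X$ and receives $\mathcal O(X)=f_{\theta^\star}(X)$ exactly.
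- **Computation.** Real arithmetic, comparison, logarithms, univariate root finding and uniform sampling from $[0,1]$ are exact operations.

We place no non-degeneracy assumption on $\theta^\star$.

## 3 From Duplicate-Token Probes to Two Barriers

### 3.1 The Prior Probe Identity

For an integer $s\ge1$, let $X_s(a,z)=[z+a,z,\dots,z]$, with $s$ copies of $z$.

**Lemma 1 (Duplicate-token identity [9,5]).** *For a canonical model $\theta$ and all $a,z\in\mathbb R^d$,*

$$
f_\theta(X_s(a,z))-f_\theta([z])=\sum_g\mu_g\,\frac{e^{\lambda_g}}{e^{\lambda_g}+s}. \tag{2}
$$

*Proof.* In head $g$, the exponent of the first token exceeds that of each other token by $\lambda_g$. The first token therefore has weight $p=e^{\lambda_g}/(e^{\lambda_g}+s)$. The head outputs $p(z+a)^\top v_g+(1-p)z^\top v_g=z^\top v_g+p\mu_g$. Sum over $g$. □

### 3.2 Barrier I: Heads Might Cancel

The $\mu_g$ have arbitrary signs, so one must exclude cancellation in (2). The proof in [9] fixes $a$, clears denominators, obtains a polynomial in $s$ with infinitely many zeros, and evaluates it at each negative number $-e^{\lambda_g}$. In Section 4 we let $a$ grow with $s$, so that a single term survives.

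### 3.3 Barrier II: Atoms Carry No Labels

Interpolating (2) reveals the atoms at one pair $(a,z)$. A matrix $W_g$ requires scores from $d^2$ pairs, and the adversary must know which scores belong together. The fingerprints of [9] and the extra probes of [5] serve this purpose. In Section 5 the rank of a score is its label.

## 4 Canonical Identifiability via a Dominant Head

**Theorem 1 (Canonical functional identifiability).** *Let $\theta=\{(W_g,v_g)\}_{g=1}^G$ and $\theta'=\{(W'_k,v'_k)\}_{k=1}^{G'}$ be canonical models that agree on every input sequence. Then $G=G'$, and the two lists of heads coincide up to a permutation.*

*Proof.* Let $\eta$ be the canonical representative of the list of all heads $(W_g,v_g)$ and $(W'_k,-v'_k)$. Then $f_\eta=f_\theta-f_{\theta'}=0$. A matrix is deleted in forming $\eta$ only if it occurs in both models with the same value vector. So it suffices to show that $\eta$ is empty.

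Suppose not, and let $(\lambda_g,\mu_g)$ be the atoms of $\eta$ at a generic pair $(a,z)$. There are at least two heads, since a single head would give $f_\eta([a])=\mu_1\ne0$. Hence a score of largest absolute value, say $\lambda_1$, is nonzero. After dividing $z$ by it, we have $\lambda_1=1$ and $\lambda_g<1$ for all $g\neq1$. Lemma 1, with $a\log s$ in place of $a$, now gives

$$
0=\frac{f_\eta\big(X_s(a\log s,\,z)\big)-f_\eta([z])}{\log s}
=\sum_g\frac{\mu_g}{1+s^{\,1-\lambda_g}}
\;\xrightarrow[\;s\to\infty\;]{}\;\frac{\mu_1}{2}\ne0,
$$

a contradiction. □

The same argument shows that $f_\eta$ is unbounded whenever $\eta$ is nonempty; for a single head, use the inputs $[sa]$. Thus the conclusion holds even if $|f_\theta-f_{\theta'}|$ is only assumed bounded. Like the proof in [9], ours uses arbitrarily long sequences, so it does not give the length-three refinement of [5].

## 5 Multi-Head Attention Extraction via Sorted Atoms

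Throughout this section, $\{(W_g,v_g)\}_{g=1}^G$ is the canonical representative of the target. The number $G\le H$ is unknown.

### 5.1 Attack Overview

The adversary probes a grid of $d^2$ pairs near an anchor, sorts the atoms at each pair, and changes basis.

> **Algorithm 1** SortedExtraction
>
> **Input:** Oracle $\mathcal O$, bound $H$, anchor $a,z\in[0,1]^d$, step $\delta>0$.
>
> 1. Set $a_i=a+\delta e_i$ and $z_j=z+\delta e_j$, where $e_1,\dots,e_d$ is the standard basis. Let $A$ and $Z$ have these vectors as columns.
> 2. Query $[z_j]$ for all $j$, and $X_s(a_i,z_j)$ for all $i,j$ and $s=1,\dots,2H$.
> 3. Compute the atoms at each $(a_i,z_j)$ by Lemma 2. List them by decreasing score as $(\lambda_g^{ij},\mu_g^{ij})$, $g=1,\dots,G$.
> 4. Return $\widehat W_g=A^{-\top}(\lambda_g^{ij})_{i,j}\,Z^{-1}$ and $\widehat v_g=A^{-\top}(\mu_g^{i1})_i$ for $g=1,\dots,G$.
>
> Abort if a step is undefined.

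The matrix $A=\delta I+a\mathbf 1^\top$ is invertible, since its determinant is $\delta^{d-1}(\delta+\mathbf 1^\top a)>0$. The same holds for $Z$.

**Theorem 2 (Canonical extraction).** *Algorithm 1 runs in polynomial time and makes $d+2Hd^2$ non-adaptive queries of length at most $2H+1$. For every target with at most $H$ heads, it returns the canonical representative exactly*

*(a) for every generic anchor, once $\delta$ is sufficiently small;*

*(b) with probability at least $1-H^2d^2\delta$, for any fixed $\delta>0$ and a uniformly random anchor.*

Part (a) is the guarantee of [9], with fewer queries. Part (b) lets the adversary choose $\delta$ without knowing the size or separation of the heads.

### 5.2 Rational Atom Recovery

**Lemma 2 (Atom recovery with unknown degree).** *At a generic pair $(a,z)$, the number $G$ and the set of atoms can be computed in polynomial time from $\mathcal O([z])$ and $\mathcal O(X_s(a,z))$, $s=1,\dots,2H$.*

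*Proof.* Put $r_g=e^{\lambda_g}$. By Lemma 1, we know the values at $s=1,\dots,2H$ of

$$
B(s)=\sum_g\frac{\mu_gr_g}{s+r_g}=\frac{P_0(s)}{Q_0(s)},\qquad Q_0=\prod_g(s+r_g),\quad \deg P_0<G .
$$

Find polynomials $P,Q$, not both zero, with $\deg P<H$, $\deg Q\le H$ and $P(s)=B(s)Q(s)$ at these points. They exist because this is a homogeneous linear system of $2H$ equations in $2H+1$ unknowns.

The polynomial $PQ_0-P_0Q$ has degree less than $2H$ and has $2H$ zeros, so it vanishes. Hence $Q\ne0$ and $P/Q=B$. By genericity, $B$ has exactly $G$ poles, namely simple poles at $-r_g$ with residues $\mu_gr_g$. After cancelling $\gcd(P,Q)$, the roots of $Q$ therefore give the $r_g$, and

$$
\lambda_g=\log r_g,\qquad \mu_g=\frac{P(-r_g)}{r_g\,Q'(-r_g)}. \qquad\square
$$

### 5.3 From Sorted Atoms to Parameters

*Proof of Theorem 2.* The costs follow from the algorithm and Lemma 2.

Call the grid *ordered* if every pair $(a_i,z_j)$ is generic and all these pairs rank the heads in the same order. In that case, number the heads in this order. Step 3 then gives $\lambda_g^{ij}=a_i^\top W_gz_j$ and $\mu_g^{i1}=a_i^\top v_g$. These are the entries of $A^\top W_gZ$ and $A^\top v_g$, so Step 4 returns $(W_g,v_g)$. It remains to see when the grid is ordered.

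(a) Genericity and the ranking at a generic anchor are given by finitely many strict inequalities. By continuity, they persist on the grid for all small $\delta$.

(b) Almost surely, all grid pairs are generic. Fix two heads $g\ne h$. Their order at $(x,y)$ is the sign of $\varphi(x,y)=x^\top(W_g-W_h)y$. The grid is reached from the anchor by the $d+d^2$ moves

$$
(a,z)\to(a_i,z),\qquad (a_i,z)\to(a_i,z_j).
$$

Each move adds $\delta$ to one coordinate $u$, which is uniform on $[0,1]$ and independent of the others. With the other coordinates fixed, $\varphi$ is affine in $u$. Its sign can change only if it is nonconstant and its unique root lies in $[u,u+\delta]$. This has probability at most $\delta$. A union bound over moves and pairs of heads shows that the grid fails to be ordered with probability at most

$$
\binom H2(d+d^2)\,\delta\le H^2d^2\delta. \qquad\square
$$

### 5.4 Discussion

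**Success with probability one.** One more probe removes the failure probability while staying within the query count of [9]. Neither theorem depends on this refinement.

**Proposition 1 (Almost-sure extraction).** *The canonical representative can be recovered with probability one, in expected polynomial time, from $d+2H(1+d^2)$ non-adaptive queries of length at most $2H+1$.*

*Proof.* Run Algorithm 1 with a uniform anchor and $\delta=H^{-d^2}$. Also compute the atoms at an independent uniform pair $(a',z')$. This costs $2H$ further queries, because $\mathcal O([z'])$ follows by linearity from the values $\mathcal O([z_j])$. Almost surely, all probed pairs are generic.

Choosing one atom at each grid pair and applying the formulas of Step 4 gives a *candidate* $(W,v)$. There are at most $H^{d^2}$ candidates. They include all true heads and do not depend on $(a',z')$. Say that a candidate *passes* if $(a'^\top Wz',a'^\top v)$ is an atom at $(a',z')$. True heads pass. Any other candidate passes with probability zero: for each $g$, at least one of $a'^\top(W-W_g)z'$ and $a'^\top(v-v_g)$ is a nonzero polynomial in $(a',z')$.

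Test the $G$ distinct candidates returned by Algorithm 1, and output them if they all pass. Otherwise, test every candidate and output those that pass. Either output is almost surely correct. The second case has probability at most $H^2d^2\delta$, so the expected number of tests is at most $H+H^2d^2$. □

**Finite precision.** A small step makes $A$ and $Z$ ill-conditioned. Our guarantees concern exact arithmetic, and we make no claim about floating-point performance.

## 6 Conclusions

Both results follow from ordering the scores. The highest score isolates one head in a limit, which proves identifiability. The full ranking is stable near a generic probe, which labels the heads and reduces extraction to interpolation and a change of basis.

**Future work.** A model with $H$ heads has $H(d^2+d)$ parameters, about half our query count for large $d$. It would be interesting to close this gap with a polynomial-time algorithm, and to measure how large $\delta$ can be taken on trained models.
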